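# Which Symmetries Can Deep Networks Fold Away? A Classification of the Compact Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, for every compact group of orthogonal transformations, whether a deep folding network can remove the symmetry to accuracy $\delta$ with polylogarithmically many folds, with polynomially many, or not at all. The first class is built from finite reflection groups, radial symmetry, and exactly four exceptional symmetries, in dimensions 5, 8, 14 and 26. Folding networks include the spectrally normalised ReLU and MaxMin networks. As an application, they approximate the spectral norm of a traceless symmetric $3\times3$ matrix with polylogarithmically many folds, but need a power of $1/\delta$ for its largest eigenvalue.

## 1 Introduction

One way for a network to profit from depth is to fold its input, so that later layers treat many regions at once. McCane and Szymanski (2017) used this to remove radial symmetry: in fixed dimension, $O(\log(1/\delta))$ folds compute the norm to within $\delta$. They observed that every orthogonal map is a product of reflections, by the Cartan–Dieudonné theorem, and left open what this implies for folding. Two questions arise:

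1. which symmetries can folds remove; and
2. which can they remove with an error that decays faster than any power of the network size?

The questions also concern certified robustness, since the standard networks with a layerwise Euclidean Lipschitz certificate are folding networks.

We answer both for all compact linear groups, with no restriction on width or depth. Among connected groups, only radial symmetry, possibly in several blocks, is cheap. Among all compact groups there are four further basic examples, coming from the projective planes over the reals, complex numbers, quaternions and octonions. They require a different construction, in which the network repeatedly regenerates its own auxiliary features. As an application we obtain a superpolynomial separation between certified and unconstrained networks on five inputs.

## 2 Related Work

The logarithmic folding of a disc also underlies the polyhedral approximation of Ben-Tal and Nemirovski (2001). Kaibel and Pashkovich (2011) extended that method to finite reflection groups, and Yarotsky (2017) used repeated folds to approximate products. These supply the easy cases of our classification.

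Anil et al. (2019) studied norm-constrained networks with sorting activations. Goujon (2026) and Murari et al. (2026) proved that spectrally constrained networks are dense in the Euclidean 1-Lipschitz maps. Density does not tell us which targets are cheap, and that is our subject.

Orbit spaces that are convex cones appear in group majorisation (Eaton and Perlman, 1977; Lewis, 1996) and in the theory of polar representations (Dadok, 1985). Lemma 1 belongs to this circle of ideas, and we do not claim it as new.

Our lower bound uses nonnegative factorisations, following Yannakakis (1991). Hertrich and Loho (2024) applied extension complexity to monotone and input-convex networks in growing dimension. Fawzi (2016, 2018) showed that the $3\times3$ semidefinite cone has no second-order cone representation, and that large semidefinite cones are hard to approximate by polytopes. The Fourier estimate in Lemma 9 is of the same type as the high-low incidence estimates of Cohen et al. (2023). The idea of an auxiliary state that a computation uses and returns comes from the quantum transducers of Belovs et al. (2024). Here that state must also reproduce itself, which gives geometric convergence.

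Section 3 proves the classification and Section 4 applies it. The Lie-theoretic proofs are in the appendices.

## 3 Theory

### 3.1 Context and Notation

A *fold* replaces one coordinate by its absolute value. A *folding network* is a composition of folds and affine maps of operator norm at most 1, between Euclidean spaces of any finite dimensions. It is *homogeneous* if its affine maps are linear.

Folding networks are 1-Lipschitz. They can be composed, run in parallel on orthogonal blocks, and rescaled by $g\mapsto s\,g(\cdot/s)$ for $s>0$. By first applying $x\mapsto(x,x)/\sqrt2$, we can also form $(g_1,g_2)/\sqrt2$ and $(g_1+g_2)/2$. Hence a ReLU costs one fold, as does sorting a pair. Write $t^\pm=\max(\pm t,0)$.

For a compact group $G\subset O(d)$, put
$$d_G(x,y)=\min_{\gamma\in G}\|x-\gamma y\|,\qquad \kappa(x,y)=\max_{\gamma\in G}\langle x,\gamma y\rangle .$$
Let $N_G(\delta)$ be the least number of folds in a network $g$ such that
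$$\big|\,\|g(x)-g(y)\|-d_G(x,y)\big|\le\delta\qquad(\|x\|,\|y\|\le1). \tag{1}$$
Such a network removes the symmetry and loses nothing else. Indeed, every invariant $L$-Lipschitz function $f$ on the ball is within $L\delta$ of $F\circ g$, where $F(z)=\inf_y(f(y)+L\|z-g(y)\|)$ is $L$-Lipschitz.

Call $G$ *flat* if $\mathbb R^d/G$ embeds isometrically in a Euclidean space. Call it *elementary* if it has the same orbits as a direct product, acting on mutually orthogonal subspaces, of groups of the following kinds:

- **Finite:** a finite reflection group, possibly trivial.
- **Radial:** the group on $(\mathbb R^m)^n$, $m\ge2$, that applies $O(m)$ to each block separately and permutes the blocks.
- **Exceptional:** the group generated by $-I$ and the Jordan automorphisms of the Hermitian $3\times3$ matrices over $\mathbb R,\mathbb C,\mathbb H$ or $\mathbb O$, acting on traceless matrices. Its orbits are determined by the eigenvalues up to a common sign. The dimensions are 5, 8, 14 and 26.

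Throughout, $G$ is fixed, $\delta\to0$, and constants may depend on $G$.

**Theorem 1.** *Let $G\subset O(d)$ be compact.*

1. *If $G$ is elementary, then $N_G(\delta)\le(\log(1/\delta))^{O(1)}$. If it has no exceptional factor, then $N_G$ is bounded for finite $G$ and is $\Theta(\log(1/\delta))$ for infinite $G$.*
2. *If $G$ is flat but not elementary, then $\Omega(\delta^{-1/20})\le N_G(\delta)\le\delta^{-O(1)}$.*
3. *If $G$ is not flat, then $N_G(\delta)=\infty$ for all small $\delta$.*

The proof needs several lemmas. The first is proved in Appendix B.

**Lemma 1 (Chambers).** *$G$ is flat if and only if $\kappa$ is a positive semidefinite kernel. In that case there are a subspace $\Sigma$, a finite reflection group $W$ on $\Sigma$, and a closed chamber $C$ of $W$ such that each orbit $Gx$ meets $C$ in exactly one point $\pi(x)$, and*
$$\kappa(x,y)=\langle\pi(x),\pi(y)\rangle,\qquad d_G(x,y)=\|\pi(x)-\pi(y)\|.$$
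*The groups $W$ and $G$ have the same fixed vectors.*

Call a mirror of $W$ *singular* if none of its points has a $G$-orbit of maximal dimension. The first two cases of Theorem 1 will be distinguished by whether the singular walls of $C$ are pairwise orthogonal.

### 3.2 Basic Folding Networks

**Lemma 2.**

(a) *A homogeneous network with $O(n\log(n/\delta))$ folds computes the norm on $\mathbb R^n$ with relative error $\delta$.*

(b) *For a finite reflection group, $\pi$ is a folding network.*

(c) *On a bounded set, any fixed composition of polynomial and continuous piecewise linear maps is within $\delta$ of $Lg$, where $g$ has $O(\log(1/\delta))$ folds and $L$ does not depend on $\delta$.*

*Proof.* (a) This is the construction of McCane and Szymanski. With $j$ folds the plane is mapped into a sector of angle $2\pi/2^j$. Project onto an edge of the sector, and combine the coordinates one at a time.

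(b) Fold in the walls of $C$ cyclically. Each fold that moves the point reduces by one the number of positive roots that are negative on it. So boundedly many rounds suffice.

(c) The maps with this property are closed under pairing and composition. Piecewise linear maps have it, since they are ReLU networks whose layers can be rescaled. It remains to treat $t^2$ on $[-1,1]$. Define
$$t_0=t,\qquad t_{j+1}=|t_j|-2^{-j-1},\qquad\text{so that } |t_j|\le2^{-j}. \tag{2}$$
The numbers $F_j=2^{j-1}t_j^2$ satisfy $F_j=\frac12(t_{j+1}+F_{j+1})+\text{const}$. Replacing $F_J$ by 0 gives a network with $J$ folds that is within $4^{-J}$ of $t^2/2$. ∎

We will also use the hat functions $\varphi_z$ of the standard triangulation of a grid, scaled so that simplices have diameter at most $\eta$. They satisfy
$$\varphi_z\ge0,\quad \sum_z\varphi_z(x)=1,\quad \sum_z\varphi_z(x)z=x,\quad \varphi_z(x)=0\ \text{ if }\|x-z\|>\eta. \tag{3}$$
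All are translates and dilates of one piecewise linear function. So each is $O(1/\eta)$ times a network with $O(1)$ folds.

**Lemma 3 (Norm-preserving simulation).** *Let $g$ have $N$ folds. There is a homogeneous, norm-preserving network $\hat g$ with at most $N$ folds and $d+1+N$ outputs such that, for $\|x\|\le1$, the vector $(1,g(x)-g(0))$ is a fixed linear function of $\hat g(1,x)$ of norm $O(N+1)$.*

*Proof.* Subtract from every intermediate state its value at $x=0$. The affine maps become linear, and each fold becomes $t\mapsto|t+c|-|c|$ with $|t|\le1$. Clipping $c$ to $[-1,1]$ does not change this function.

Put $M=N+1$, divide the state by $M$, and carry the constant coordinate 1 alongside it. Each shifted fold is now one fold and two linear shears of norm at most $1+1/M$. Normalising the shears shrinks the output by a factor $(1+1/M)^{2N}\le e^2$.

Finally, replace each linear contraction $A$ by the isometry $y\mapsto(Ay,(I-A^TA)^{1/2}y)$, carrying the extra coordinates unchanged. All outputs are linear combinations of the $d+1$ inputs and the $N$ fold outputs, so they lie in a space of the stated dimension. ∎

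For a vector-valued map $\Phi$ on a set, write $[\Phi](x,y)=\langle\Phi(x),\Phi(y)\rangle$. If $[\Phi]=[\Phi']$, then each map is a linear contraction of the other, and we write $\Phi\cong\Phi'$. This fact is stable.

**Lemma 4.** *Suppose $\Phi,\Phi'$ are bounded, have $n$ coordinates in total, and $|[\Phi]-[\Phi']|\le\zeta$. Then $\sup\|T\Phi-\Phi'\|\le2n\sqrt\zeta$ for some linear contraction $T$.*

*Proof.* Among the vectors $(\Phi(x),\Phi'(x))$, choose a basis of their span whose volume is at least half the supremum. By Cramer's rule, each of these vectors has coefficients of size at most 2 in this basis.

Let $A,B$ have as columns the two parts of the basis vectors, and take polar decompositions $A=U|A|$, $B=V|B|$. Since $\|A^TA-B^TB\|\le n\zeta$, the operator inequality $\|P^{1/2}-Q^{1/2}\|\le\|P-Q\|^{1/2}$ gives $\|VU^TA-B\|\le\sqrt{n\zeta}$. Take $T=VU^T$. ∎

### 3.3 Deep Regenerating Networks

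The next lemma is the main construction. It turns a nonnegative factorisation into a network, at only a polylogarithmic cost in the accuracy.

**Lemma 5 (Regeneration).** *Let $A_1,\dots,A_p$ be disjoint subsets of the unit sphere in $\mathbb R^d$. Let $v_1,\dots,v_p$ be unit vectors whose Gram matrix is at least $\lambda I$, with $0<\lambda\le1$. Let $S\ge2$, and suppose that for $i\ne j$ there are maps $f_{ij}:\mathbb R^d\to\mathbb R^r$, $r\le S$, such that:*

- *$f_{ij}/S$ is a network with at most $S$ folds, and $\|f_{ij}(0)\|\le S$;*
- *$f_{ij}$ has nonnegative coordinates on $A_i$;*
- *$\big|\langle v_i,v_j\rangle-\langle x,y\rangle-\langle f_{ij}(x),f_{ji}(y)\rangle\big|\le\zeta$ for $x\in A_i$ and $y\in A_j$.*

*Then a homogeneous network with $(S\log(1/\delta))^{O(1)}$ folds maps each $A_i$ to within $\delta+S^{O(1)}\sqrt\zeta$ of $v_i$. The constants depend only on $d,p,\lambda$.*

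*Proof.* All maps below are defined on $\bigcup_iA_i$. For $x\in A_i$, let $v(x)=v_i$ and let $e(x)$ be the $i$th basis vector of $\mathbb R^p$. Let $u(x)$ have $p$ blocks, with $(1,x)/\sqrt2$ in block $i$ and zeros elsewhere. By the hypothesis on the Gram matrix, there is a map $w$ into $\mathbb R^p$, constant on each $A_i$, with
$$[v]=[w]+\lambda[e].$$
Let $h$ have one block for each pair $i<j$, equal to $f_{ij}/\sqrt2$ on $A_i$, to $-f_{ji}/\sqrt2$ on $A_j$, and to zero elsewhere. Write $|h|$ for its coordinatewise absolute value.

*Step 1: a computation that returns its auxiliary features.* Up to an error of at most $\zeta$,
$$\langle x,y\rangle+[\,|h|\,]+(2-\lambda)[e]\;=\;[w]+[h]+2[u]. \tag{4}$$
Indeed, if $x,y$ lie in the same set, then $[\,|h|\,]=[h]$ and the remaining terms on each side total $\langle x,y\rangle+2-\lambda$. If $x\in A_i$ and $y\in A_j$ with $i\neq j$, then $[e]=[u]=0$ and $[\,|h|\,]-[h]=\langle f_{ij}(x),f_{ji}(y)\rangle$, so (4) is the hypothesis.

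Put $c=(h,\sqrt{2-\lambda}\,u)$. Fold every coordinate of $h$, take the norm of every block of $u$, and apply Lemma 4 to (4). This performs
$$(x,c)\longmapsto(x,|h|,\sqrt{2-\lambda}\,e)\longmapsto(w,\sqrt\lambda\,u,c). \tag{5}$$
For any $\delta'>0$ it takes $O(S+\log(1/\delta'))$ folds and has error at most $\delta'+O(S\sqrt\zeta)$.

*Step 2: making new auxiliary features.* For each $i$, apply Lemma 3 to the network $p^{-1/2}(x,(f_{ij}(x)/S)_{j\ne i})$, and run the result on block $i$ of $u$. With $O(S)$ folds this produces a map $U$ that has a unit vector in block $i$, and zeros elsewhere, on $A_i$. The map $c$ is a linear function of $U$ of norm $S^{O(1)}$.

Put $z=(w,\sqrt\lambda\,U)$, which has unit length. For some $\Lambda=S^{O(1)}$, the map $c$ is a linear contraction of $\Lambda z$. Completing the contraction to an isometry gives $\Lambda z\cong(c,c')$ for some $c'$. Now apply (5), followed by $u\mapsto U$:
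$$(x,\Lambda z)\cong(x,c,c')\longmapsto(w,\sqrt\lambda\,u,c,c')\longmapsto(z,c,c')\cong\sqrt{1+\Lambda^2}\,z .$$
Call this homogeneous network $\Psi$, and put $\rho=\Lambda/\sqrt{1+\Lambda^2}$. All its stages are 1-Lipschitz, so
$$\big\|\Psi\big(\sqrt{1-\rho^2}\,x,\ \rho z(x)\big)-z(x)\big\|\le\epsilon:=\delta'+O(S\sqrt\zeta). \tag{6}$$

*Step 3: starting from zero.* Define
$$g_0=0,\qquad g_{n+1}(x)=\Psi\big(\sqrt{1-\rho^2}\,x,\ g_n(\rho x)\big).$$
The map $x\mapsto(\sqrt{1-\rho^2}\,x,\rho x)$ is an isometry. Hence $g_n$ is a homogeneous folding network containing $n$ copies of $\Psi$. Since $g_n(\rho x)=\rho g_n(x)$, inequality (6) gives
$$\sup\|g_{n+1}-z\|\le\rho\sup\|g_n-z\|+\epsilon .$$
Therefore $\sup\|g_n-z\|\le\rho^n+2(1+\Lambda^2)\epsilon$. Take $n=O((1+\Lambda^2)\log(1/\delta))$ with $\rho^n\le\delta/4$, and $\delta'=\delta/(8(1+\Lambda^2))$.

Finally, take the norms of the blocks of $U$ to within $\delta/2$. This turns $z$ into $(w,\sqrt\lambda\,e)\cong v$ and costs $O(S\log(S/\delta))$ folds. ∎

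We apply Lemma 5 to the edges of the chamber of a flat group. Fixed vectors can be passed through unchanged, so assume that there are none. Then $C$ is generated by linearly independent unit vectors $v_1,\dots,v_p$. Put $A_i=Gv_i$.

**Lemma 6.** *If a homogeneous network $g$ maps each $A_i$ to within $\delta$ of $v_i$, then $\|g-\pi\|=O(\sqrt\delta)$ on the unit ball. Moreover, every flat group has $N_G(\delta)\le\delta^{-O(1)}$.*

*Proof.* Put $v_0=0$. There is a constant $M$ such that $\pi(x)$ is a convex combination $\sum_{i\ge0} t_iMv_i$ whenever $\|x\|\le1$. Write $x=\gamma\pi(x)$. Comparing $g(x)$ with $g(M\gamma v_i)$ gives
$$\|g(x)-Mv_i\|\le\|\pi(x)-Mv_i\|+M\delta .$$
The first claim now follows from the identity
$$\sum_it_i\|g(x)-Mv_i\|^2=\|g(x)-\pi(x)\|^2+\sum_it_i\|\pi(x)-Mv_i\|^2 .$$

For small $\eta$, choose unit vectors $v_i'=v_i+O(\eta)$ with $\langle v_i',v_j'\rangle=\langle v_i,v_j\rangle+\eta$ for $i\ne j$. For $i<j$, $x\in A_i$ and $y\in A_j$, equation (3) gives
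$$\langle v'_i,v'_j\rangle-\langle x,y\rangle=\sum_z\varphi_z(x)\big(\langle v_i,v_j\rangle+\eta-\langle z,y\rangle\big),$$
where $z$ runs over the $O(\eta^{-d})$ nodes within $\eta$ of $A_i$. The second factors are nonnegative because $\kappa(v_i,v_j)=\langle v_i,v_j\rangle$. So Lemma 5 applies with $\zeta=0$ and $S=\eta^{-O(1)}$. Take $\eta$, and the accuracy in Lemma 5, to be a small multiple of $\delta^2$. ∎

**Lemma 7 (The exceptional groups).** *For each exceptional group, $\pi$ can be approximated to within $\delta$ on the unit ball with $(\log(1/\delta))^{O(1)}$ folds.*

*Proof.* We use the trace inner product and the facts about Jordan algebras in Appendix A. On the plane of eigenvalues, the permutations and $-I$ generate a dihedral group of order 12. So the group is flat, with chamber edges
$$v_1=\operatorname{diag}(2,-1,-1)/\sqrt6,\qquad v_2=\operatorname{diag}(1,0,-1)/\sqrt2 .$$
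Points $x\in A_1$ and $y\in A_2$ have the form
$$x=\sigma\sqrt{3/2}\,(P-I/3),\qquad y=(P_+-P_-)/\sqrt2,$$
where $\sigma=\pm1$, the matrices $P,P_+,P_-$ are primitive idempotents, and $P_+\circ P_-=0$. All these data are polynomials in $x$ or in $y$:
$$\sigma=\sqrt6\operatorname{tr}x^3,\qquad P=\sqrt{2/3}\,\sigma x+I/3,\qquad P_\pm=y^2\pm y/\sqrt2 .$$

Define the quadratic form $Q_E(Y)=\frac12\|Y\|^2+\langle Y^2,E\rangle$. Then
$$\langle v_1,v_2\rangle-\langle x,y\rangle=\tfrac{\sqrt3}2\big(1-\langle P,P_\sigma\rangle+\langle P,P_{-\sigma}\rangle\big)=\tfrac{\sqrt3}2\,Q_{P_{-\sigma}}(P-P_\sigma). \tag{7}$$
The last equality uses $\langle P\circ P_\sigma,P_{-\sigma}\rangle=\langle P,P_\sigma\circ P_{-\sigma}\rangle=0$.

For an idempotent $E$ we have $\langle Y^2,E\rangle\ge0$. Also $\|Y^2\|\le\|Y\|^2$. So $Q_z$ is positive semidefinite whenever $z$ is within $1/2$ of an idempotent. Since $Q_E$ is affine in $E$, equation (3) with $\eta=1/2$ gives $Q_E=\sum_z\varphi_z(E)Q_z$, over a fixed finite set of such nodes.

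Write each $Q_z$ as a sum of squares of linear forms, and separate the two signs with the factors $(1\pm\sigma)/2$. Then (7) becomes a fixed finite sum of terms
$$\omega(x)\,\omega'(y)\,(s(x)-t(y))^2 .$$
The four functions are compositions of polynomial and piecewise linear maps. On the orbits $\omega,\omega'\ge0$, and after rescaling $|s|,|t|\le1$.

For real numbers,
$$(s-t)^2-(|s|-|t|)^2=4(s^+t^-+s^-t^+). \tag{8}$$
Telescoping along (2) gives
$$(s-t)^2=4\sum_{j<J}(s_j^+t_j^-+s_j^-t_j^+)+O(4^{-J}).$$
Hence (7) is within $\zeta/2$ of a sum of $O(\log(1/\zeta))$ products of nonnegative factors $2\omega s_j^\pm$ and $2\omega't_j^\mp$.

The map $s\mapsto s_j^\pm$ is a network with $j+1$ folds. By Lemma 2(c), each factor is therefore within $\zeta^2$ of a bounded multiple of a network with $O(\log(1/\zeta))$ folds. A final ReLU keeps it nonnegative. Thus Lemma 5 applies with $S=O(\log^2(1/\zeta))$. Use it with $\zeta=\delta^6$ and accuracy $\delta^3$, and then apply Lemma 6. ∎

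### 3.4 Lower Bounds

**Lemma 8.** *For a network $g$ with $N$ folds, there are continuous real functions $h_1,\dots,h_N$ and a vector-valued map $q$ with $q(0)=0$ such that*
$$\|x-y\|^2-\|g(x)-g(y)\|^2=\|q(x)-q(y)\|^2+4\sum_i\big(h_i^+(x)h_i^-(y)+h_i^-(x)h_i^+(y)\big). \tag{9}$$
*If $g$ satisfies (1), then on the unit ball $\kappa(x,y)-\langle x,y\rangle$ is within $10\delta$ of a sum of $2N$ products $f(x)f'(y)$ of nonnegative continuous functions.*

*Proof.* Add up the losses of squared distance along the network. An affine map with linear part $A$ loses $\|(I-A^TA)^{1/2}\Delta\|^2$ from a difference $\Delta$. A fold loses the amount in (8). This proves (9).

Under (1), the left side of (9) is within $4\delta$ of $2(\kappa(x,y)-\langle x,y\rangle)$. Taking $y=0$ gives $\|q(x)\|^2\le4\delta$. Hence $\|q(x)-q(y)\|^2\le16\delta$. ∎

**Lemma 9.** *Let $f_i,f_i'$ be nonnegative continuous functions on $[0,1]\times[0,3]$. If*
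$$\Big|\sum_{i=1}^rf_i(a,b)f_i'(u,v)-(b-v-au)^2\Big|\le\eta\le\tfrac18$$
*everywhere, then $r=\Omega(\eta^{-1/4})$.*

*Proof.* Extend the functions by zero. On $L^2([0,1]\times\mathbb R)$ define
$$T_tf(u,v)=\int_0^1f(a,v+au+t)\,da .$$
The Fourier transform in $v$ is $e^{i\xi t}\int_0^1\hat f(a,\xi)e^{i\xi au}\,da$. For fixed $\xi\neq0$, Plancherel's theorem in $u$ bounds the squared norm of this integral operator by $2\pi/|\xi|$. Since $|e^{i\xi t}-1|^2\le2|\xi t|$, we get $\|T_t-T_0\|\le4\sqrt t$.

Take $t=\sqrt{8\eta}\le1$. Integrating the hypothesis over the sets where $b-v-au$ equals $t$ and $0$ gives
$$\sum_i\langle T_tf_i,f_i'\rangle\ge7\eta,\qquad\sum_i\langle T_0f_i,f_i'\rangle\le3\eta . \tag{10}$$

Fix one pair $f,f'$. Let $f_{(j)}$ be the restriction of $f$ to $\{2^j\le f<2^{j+1}\}$, and let $\alpha_j$ be the area of that set. Define $f'_{(k)}$ and $\beta_k$ in the same way. Where $b-v-au=t$ we have $ff'\le2t^2$. So $\langle T_tf_{(j)},f'_{(k)}\rangle=0$ unless $2^{j+k}\le2t^2$. By nonnegativity and the norm bound,
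$$\langle T_tf,f'\rangle-\langle T_0f,f'\rangle\le16\sqrt t\sum_{2^{j+k}\le2t^2}2^{j+k}\sqrt{\alpha_j\beta_k}\le192\,t^{5/2}.$$
The last step uses $\sum_{j+k=l}\sqrt{\alpha_j\beta_k}\le3$ for each $l$. With (10), this gives $t^2/2\le192\,r\,t^{5/2}$. ∎

The next lemma says that every flat group that is not elementary contains this configuration of points and lines at small scales. It is proved in Appendix C.

**Lemma 10.** *Let $G$ be flat.*

(a) *If the singular walls of $C$ are pairwise orthogonal, then $G$ is elementary.*

(b) *Otherwise there are $c>0$ and, for small $s>0$, continuous maps $x_s,y_s$ from $[0,1]\times[0,3]$ to the unit sphere such that, uniformly,*
$$\kappa(x_s(a,b),y_s(u,v))-\langle x_s(a,b),y_s(u,v)\rangle=cs^4(b-v-au)^2+O(s^5).$$

### 3.5 Proof of the Classification

*Proof of Theorem 1.* For part 1, treat the factors in parallel. Finite factors are covered by Lemma 2(b) and exceptional ones by Lemma 7. For a radial factor, compute the norms of the blocks and sort them.

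For the logarithmic lower bound, let $G$ be infinite and let $Z\ne0$ belong to its Lie algebra. Fix a ball inside the unit ball on which $\|Zx\|$ is bounded below. A network with $N$ folds divides this ball into at most $2^N$ convex regions on which it is affine. One region has volume $\Omega(2^{-N})$, and hence inradius $\Omega(2^{-N})$. It contains points $x$ and $x\pm sZx$, with $s$ a small constant multiple of $2^{-N}$.

Since $e^{2sZ}(x-sZx)=x+sZx+O(s^3)$ and $Zx\perp x$,
$$d_G(x-sZx,x+sZx)=O(s^3),\qquad d_G(x,x+sZx)\ge\|x+sZx\|-\|x\|=\Omega(s^2).$$
Between the images of these points under an affine map, the second distance is half the first. So (1) forces $\delta=\Omega(s^2)$, which gives $N=\Omega(\log(1/\delta))$.

For part 2, the upper bound is Lemma 6. By Lemmas 8 and 10, the function $(b-v-au)^2$ is within $O(s+\delta/s^4)$ of a sum of $2N_G(\delta)$ nonnegative products. Take $s=\delta^{1/5}$ and apply Lemma 9.

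For part 3, suppose that networks $g_\delta$ satisfy (1) for arbitrarily small $\delta$. The kernels $[g_\delta-g_\delta(0)]$ converge to $\kappa$ on the unit ball. By homogeneity $\kappa$ is positive semidefinite on $\mathbb R^d$, so $G$ is flat by Lemma 1. ∎

An elementary group with connected orbits has only trivial factors and radial factors with a single block. This gives a converse to the construction of McCane and Szymanski.

**Corollary 1.** *For connected $G$, we have $N_G(\delta)\le\delta^{-o(1)}$ if and only if there is an orthogonal decomposition $x=(x_0,x_1,\dots,x_n)$ for which the orbits are the level sets of $(x_0,\|x_1\|,\dots,\|x_n\|)$.*

## 4 Eigenvalue Networks

The smallest exceptional group shows how much one extra symmetry can save. Consider the five-dimensional space of traceless real symmetric $3\times3$ matrices, with eigenvalues $\lambda_1\ge\lambda_2\ge\lambda_3$. The functions
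$$F_1(X)=\sqrt{3/2}\,\lambda_1(X),\qquad F_2(X)=\sqrt{3/2}\,\|X\|_{\rm op}$$
both have Lipschitz constant 1 in the Frobenius norm.

**Corollary 2.** *For uniform error $\delta$ on the unit ball:*

(a) *the vector of eigenvalues needs $\Omega(\delta^{-1/4})$ folds, and $F_1$ needs $\Omega(\delta^{-1/8})$;*

(b) *$(\log(1/\delta))^{O(1)}$ folds suffice for $F_2$;*

(c) *$(\log(1/\delta))^{O(1)}$ neurons suffice for $F_1$ in an unconstrained ReLU network.*

*Proof.* (a) For unit $x,y\in\mathbb R^3$, put $X=\sqrt{3/2}\,(xx^T-I/3)$ and $Y=-\sqrt{3/2}\,(yy^T-I/3)$. For conjugation by $SO(3)$, the orbit distance is the distance between the vectors of eigenvalues, and
$$\kappa(X,Y)-\langle X,Y\rangle=\tfrac32\langle x,y\rangle^2 .$$
Take $x$ parallel to $(a,b,1)$ and $y$ parallel to $(-u,1,-v)$, and absorb the bounded normalising factors into the products. Lemmas 8 and 9 give the first bound.

Now let $g$ approximate $F_1$, and put $\rho=\sqrt\delta$. We have $F_1(X)=1$ and $F_1(\rho Y)=\rho/2$. So the left side of (9) at $(X,\rho Y)$ is $3\rho\langle x,y\rangle^2+O(\delta)$. Comparing each point with the origin gives $\|q(X)\|^2=O(\delta)$ and $\|q(\rho Y)\|^2\le\delta$. Lemma 9 therefore applies with $\eta=O(\sqrt\delta)$.

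(b) For the exceptional group, $F_2(X)=\langle\pi(X),v_1\rangle$. Apply Lemma 7.

(c) Both $\|X\|_{\rm op}$ and $|\lambda_2|$ are linear functions of the same $\pi(X)$, and $\lambda_1=\|X\|_{\rm op}-\lambda_2^+$. The determinant has the opposite sign to $\lambda_2$, and $|\det X|\ge|\lambda_2|^3$. So $\lambda_2^+$ is within $\delta$ of $\min\{|\lambda_2|,\delta^{-2}(\det X)^-\}$. Approximate the determinant to within $\delta^3$ by Lemma 2(c). ∎

## 5 Discussion

Every orthogonal map is a product of reflections, but few groups can be removed cheaply by folding. The quotient must be a Euclidean chamber, and the walls on which orbits lose dimension must meet at right angles. When these conditions hold, one small network can be shared by all the centres of an invariant kernel machine $\sum_i\alpha_ik(d_G(x,c_i))$. What remains is an ordinary radial kernel machine in the features $g(x)$.

The theorem identifies the growth regime of every group, but not every exponent. We have not matched the two powers in part 2, and we do not know whether $O(\log(1/\delta))$ folds suffice for the exceptional groups. The lower bounds concern networks certified at the true Lipschitz constant of the target. They do not address certificates that are loose by a fixed factor.

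Lemma 5 makes no use of a group. It may therefore help in building certified networks for other targets whose Lipschitz constraint is tight.

## References

- C. Anil, J. Lucas and R. Grosse. Sorting out Lipschitz function approximation. *ICML*, 2019.
- A. Belovs, S. Jeffery and D. Yolcu. Taming quantum time complexity. *Quantum* 8, 2024.
- A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26, 2001.
- A. Cohen, C. Pohoata and D. Zakharov. A new upper bound for the Heilbronn triangle problem. arXiv:2305.18253, 2023.
- J. Dadok. Polar coordinates induced by actions of compact Lie groups. *Trans. Amer. Math. Soc.* 288, 1985.
- M. Eaton and M. Perlman. Reflection groups, generalized Schur functions, and the geometry of majorization. *Ann. Probab.* 5, 1977.
- J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Oxford, 1994.
- H. Fawzi. On representing the positive semidefinite cone using the second-order cone. arXiv:1610.04901, 2016.
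- H. Fawzi. On polyhedral approximations of the positive semidefinite cone. arXiv:1811.09649, 2018.
- A. Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.
- C. Hertrich and G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.
- J. Humphreys. *Reflection Groups and Coxeter Groups*. Cambridge, 1990.
- V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. *IPCO*, 2011.
- A. Knapp. *Lie Groups Beyond an Introduction*, 2nd edition. Birkhäuser, 2002.
- A. Lewis. Group invariance and convex matrix analysis. *SIAM J. Matrix Anal. Appl.* 17, 1996.
- B. McCane and L. Szymanski. Deep radial kernel networks: approximating radially symmetric functions with deep networks. arXiv:1703.03470, 2017.
- D. Murari, T. Furuya and C.-B. Schönlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.
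- M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.* 43, 1991.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

# Appendices

## A Some Preliminaries

**Dadok's theorem (1985).** Suppose a linear subspace meets every orbit of a compact connected subgroup of $O(d)$, always orthogonally. Then $\mathbb R^d=V_0\oplus\mathfrak p$, where $V_0$ is the fixed subspace and $\mathfrak k\oplus\mathfrak p$ is the Cartan decomposition of a real semisimple Lie algebra. The orbits are those of the connected group $K$ generated by $\operatorname{ad}\mathfrak k$, acting trivially on $V_0$.

The parts of $\mathfrak p$ belonging to the simple factors are irreducible and inequivalent. Hence they are orthogonal, and on each the inner product is a multiple of the Killing form.

**Restricted roots** (Knapp, 2002, Chapter VI and Appendix C). Let $\theta$ be the Cartan involution, and let $\mathfrak a\subset\mathfrak p$ be maximal abelian.

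- All such $\mathfrak a$ are $K$-conjugate. Each $K$-orbit in $\mathfrak p$ meets $\mathfrak a$ in one orbit of the Weyl group $W_0$ of the restricted roots.
- The normal space to the orbit at $H$ is $V_0$ plus the centraliser of $H$ in $\mathfrak p$. For $H\in\mathfrak a$ it is $V_0\oplus\mathfrak a$ exactly when no root vanishes at $H$.
- For $E$ in the root space $\mathfrak g_\alpha$ and $H\in\mathfrak a$,
$$[E+\theta E,H]=-\alpha(H)(E-\theta E). \tag{11}$$
- The spaces $\mathfrak k_\alpha=\{E+\theta E:E\in\mathfrak g_\alpha\}$ satisfy $[\mathfrak k_\alpha,\mathfrak k_\beta]\subset\mathfrak k_{\alpha+\beta}+\mathfrak k_{\alpha-\beta}$, where $\mathfrak k_0$ centralises $\mathfrak a$.
- Irreducible components of the root system correspond to the noncompact simple factors. In rank one the orbits are spheres.
- The factors of type $A_2$ give the traceless Hermitian $3\times3$ matrices over $\mathbb R,\mathbb C,\mathbb H,\mathbb O$, with isospectral orbits.
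- Among the other factors of rank two, all mirrors have the same total root multiplicity only for the split and complex forms of $B_2$ and $G_2$.

**Jordan algebras** (Faraut and Korányi, 1994). On Hermitian $3\times3$ matrices put $X\circ Y=(XY+YX)/2$ and $\langle X,Y\rangle=\operatorname{tr}(X\circ Y)$. Then $\langle X\circ Y,Z\rangle=\langle X,Y\circ Z\rangle$, and any two squares have nonnegative inner product. Every matrix can be diagonalised by an automorphism. The maximum of $\langle X,\gamma Y\rangle$ over automorphisms $\gamma$ is the inner product of the ordered eigenvalues.

We also use the classification of finite Coxeter diagrams (Humphreys, 1990).

## B Flat Groups

*Proof of Lemma 1.* If $G$ is flat, translate an isometric embedding so that the origin maps to 0. Its Gram kernel is $\kappa$.

Conversely, let $\kappa$ be positive semidefinite. Enlarge $G$ to the compact group of all orthogonal maps that preserve each orbit. This does not change the orbits. Let $\mathfrak l$ be its Lie algebra.

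*The map $\pi$.* Write $\kappa=[\Phi]$, with $\Phi$ taking values in a Hilbert space. Then $\|\Phi(x)-\Phi(y)\|=d_G(x,y)$, so $\Phi$ is 1-Lipschitz. By Rademacher's theorem for Hilbert-valued maps, it is differentiable at some $x_0$. The adjoint $A=D\Phi(x_0)^*$ is a contraction.

The convex function $\kappa(\cdot,y)$ has gradient $A\Phi(y)$ at $x_0$. Any maximiser of $\langle x_0,\cdot\rangle$ on $Gy$ is a subgradient there, so $A\Phi(y)\in Gy$. Thus $A$ preserves the norm of $\Phi(y)$, which forces $A^*A\Phi(y)=\Phi(y)$. Hence $\pi=A\Phi$ satisfies $\pi(y)\in Gy$ and $[\pi]=\kappa$. In particular $\pi$ is invariant and $G$ is flat.

*The subspace $\Sigma$.* Let $C=\pi(\mathbb R^d)$ and let $\Sigma$ be its span. For $H,H'\in C$, the identity maximises $\gamma\mapsto\langle H,\gamma H'\rangle$. Differentiating and extending bilinearly gives
$$\langle H,ZH'\rangle=0\qquad(H,H'\in\Sigma,\ Z\in\mathfrak l). \tag{12}$$
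The action map $G\times\Sigma\to\mathbb R^d$ is onto. By Sard's theorem and (12), $\Sigma=(\mathfrak lH)^\perp$ for some $H\in\Sigma$. Every orbit of the identity component meets this space, at a maximiser of $\langle H,\cdot\rangle$.

Dadok's theorem therefore applies, and $K\subset G$ by our enlargement. The space $\Sigma$ is $V_0$ plus a centraliser, which is abelian by (12). So $\Sigma=V_0\oplus\mathfrak a$ with $\mathfrak a$ maximal abelian.

*The group $W$.* Let $W$ consist of the restrictions to $\Sigma$ of the elements of $G$ that preserve $\Sigma$. It contains $W_0$. The group $G$ permutes the normal spaces of orbits of maximal dimension, and $K$ is transitive on them. Hence
$$GH=K(WH),\qquad GH\cap\Sigma=WH\qquad(H\in\Sigma). \tag{13}$$
Each $G$-orbit is a finite union of $K$-orbits, so $W$ is finite. A $W$-fixed vector lies in $V_0$ and is $G$-fixed by (13). The converse is clear.

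Let $W'$ be generated by the reflections in $W$, and let $D$ be an open chamber of $W'$. The points of $D$ with nontrivial $W$-stabiliser lie in finitely many subspaces of codimension at least 2. Their complement in $D$ is connected. On it, $\pi(H)=w(H)H$ for a locally constant $w(H)\in W$. So $\pi$ equals a single $w\in W$ on $\overline D$.

Since $\pi$ is invariant and is injective on $D$, only the identity of $W$ preserves $D$. But $W$ permutes the chambers of $W'$, and $W'$ is transitive on them. Hence $W=W'$, and $C=w\overline D$ is a closed chamber. ∎

In this description the singular mirrors are exactly the kernels of the restricted roots, and $W$ permutes them.

## C Singular Walls

*Proof of Lemma 10(b).* Two non-orthogonal singular walls of $C$ are also walls of the $W_0$-chamber containing $C$. They are therefore the kernels of simple roots $\alpha,\beta$ with $\langle\alpha,\beta\rangle\ne0$. Choose unit vectors $H_1,H_2\in C$ with
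$$\alpha(H_1)=0<\beta(H_1),\qquad\beta(H_2)=0<\alpha(H_2).$$
Take nonzero root vectors $E_\alpha,E_\beta$, and put $Z_\alpha=E_\alpha+\theta E_\alpha$ and $Z_\beta=E_\beta+\theta E_\beta$. We regard elements of $\mathfrak k$ as skew operators on $\mathbb R^d$. By (11), $Z_\alpha H_1=Z_\beta H_2=0$.

Since $\alpha-\beta$ is not a root, $Z=[Z_\alpha,Z_\beta]$ equals $E+\theta E$, where $E=[E_\alpha,E_\beta]$. The vector $E$ is nonzero, because $[\theta E_\alpha,E]=[[\theta E_\alpha,E_\alpha],E_\beta]$ is a nonzero multiple of $\langle\alpha,\beta\rangle E_\beta$. By (11),
$$2c:=\langle ZH_1,ZH_2\rangle=\beta(H_1)\alpha(H_2)\|E-\theta E\|^2>0 .$$

Define
$$x_s(a,b)=e^{s^2bZ}e^{saZ_\beta}H_1,\qquad y_s(u,v)=e^{s^2vZ}e^{suZ_\alpha}H_2 .$$
Then $\kappa(x_s,y_s)=\langle H_1,H_2\rangle$. Inserting factors that fix $H_1$ and $H_2$, we get $\langle x_s,y_s\rangle=\langle H_1,kH_2\rangle$, where
$$k=e^{-suZ_\alpha}e^{-saZ_\beta}e^{s^2(v-b)Z}e^{suZ_\alpha}e^{saZ_\beta}.$$
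The Baker–Campbell–Hausdorff formula gives $k=e^Y$, with $Y\in\mathfrak k$ and $Y=s^2(v-b+au)Z+O(s^3)$. The term linear in $Y$ vanishes by (12). Therefore
$$\langle H_1,H_2\rangle-\langle H_1,e^YH_2\rangle=\tfrac12\langle YH_1,YH_2\rangle+O(s^6)=cs^4(b-v-au)^2+O(s^5).\qquad∎$$

*Proof of Lemma 10(a).* Decompose $W$ into irreducible reflection groups. This divides the restricted roots into mutually orthogonal sets, and so divides up the simple factors of $\mathfrak k\oplus\mathfrak p$. By (13), the $G$-orbits are products over the components of $W$, together with the fixed subspace. We examine one component.

If it has no singular wall, it has no singular mirror, and it contributes a finite reflection group.

Otherwise, consider a singular node of its Coxeter diagram. By hypothesis its neighbours are not singular. Nodes joined by an edge with an odd label are conjugate, so every edge at this node has an even label. The classification of finite diagrams leaves two possibilities.

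*The diagram is $A_1$, or it is $B_n$ and the node is an end of the diagram on the edge labelled 4.* The singular mirrors are then the $n$ coordinate hyperplanes, with $n=1$ for $A_1$. They correspond to $n$ factors of rank one, so the $K$-orbits are products of spheres. The group $W$ permutes the coordinate axes. Hence the unit spheres of these factors are components of one $G$-orbit, and they have equal dimension. By (13) the orbits are those of a radial group.

*The diagram is $I_2(2m)$ with $m\ge3$.* The singular mirrors form a crystallographic arrangement of type $I_2(m)$, so $m\in\{3,4,6\}$. If $m=3$, the root system is $A_2$, and the component of $W$ is generated by its Weyl group and $-I$. By (13) the orbits are those of an exceptional group.

It remains to exclude $m=4$ and $m=6$. Let $\gamma\in G$ act on $\Sigma$ as the reflection in the non-singular wall. It exchanges the two $W_0$-classes of singular mirrors in this component.

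For a singular mirror $M$, let $\mathfrak p_M$ be spanned by the vectors $E-\theta E$ for roots with kernel $M$. Then $\Sigma\oplus\mathfrak p_M$ is the normal space to the orbit at a generic point of $M$. So any element of $G$ preserving $\Sigma$ permutes the spaces $\mathfrak p_M$ as it permutes the mirrors. In particular the two classes have equal multiplicity, and the factor is a split or complex form of $B_2$ or $G_2$. The two classes are those of its long and short roots.

Put $\mathfrak m=\{Z\in\mathfrak l:Z\Sigma=0\}$. It preserves each $\mathfrak p_M$. For generic $H\in\Sigma$ we have $\mathfrak lH=\mathfrak kH$, and the stabiliser of $H$ acts on $\Sigma$ through the finite group $W$. Hence $\mathfrak l=\mathfrak m\oplus\bigoplus_{\alpha>0}\mathfrak k_\alpha$. Summing over the long roots of our component, (11) gives
$$\mathfrak l_{\rm long}:=\Big\{Z\in\mathfrak l:Z\Sigma\subset\bigoplus_{M\text{ long}}\mathfrak p_M\Big\}=\mathfrak m\oplus\bigoplus_{\alpha>0\text{ long}}\mathfrak k_\alpha .$$
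Define $\mathfrak l_{\rm short}$ in the same way. Conjugation by $\gamma$ exchanges these two spaces.

The first is a Lie subalgebra, because it is stable under $\mathfrak m$, and any root that is a sum or difference of long roots is long. The second is not. There are short roots $\alpha,\beta$ whose sum is long, and in a split or complex algebra $[\mathfrak g_\alpha,\mathfrak g_\beta]=\mathfrak g_{\alpha+\beta}$. So $[\mathfrak k_\alpha,\mathfrak k_\beta]$ has a nonzero component in $\mathfrak k_{\alpha+\beta}$. This contradiction excludes $m=4$ and $m=6$, and $G$ is elementary. ∎
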